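# Self-Timed Restarts for Stochastic Bilinear Games: Adapting to an Unknown Smallest Singular Value

Claude

*Autonomous unpublished manuscript*

### Abstract

Restarted iteration averaging lets the Stochastic ExtraGradient (SEG) method forget its initialization at an accelerated exponential rate on bilinear games. The schedule of Li et al. [2022] needs the smallest singular value $\mu$ of the mean coupling matrix, the noise levels, and the initial distance to equilibrium. We give a method that needs none of these.

Suppose the mean coupling matrix is square and nonsingular, and the sampled matrices have norm at most a known $L$. After an explicit burn-in, $K$ samples give mean-square error at most
$$
e^{-cK/\tau}\|z_0-z^*\|^2+\frac{5\sigma_g^2}{\mu^2K},\qquad \tau=\frac L\mu+\frac{\sigma_B^2}{\mu^2}.
$$
Here $c$ is universal, and $\sigma_B^2,\sigma_g^2$ bound the variances of the coupling matrix and the intercept, which may be correlated. For unbounded matrices, the same bound holds under second moments alone if extragradient steps are replaced by implicit steps. The main tool is a restart rule that measures how long the movement of the iterates took to halve. We also prove that the term $\sigma_B^2/\mu^2$ is unavoidable in dimension-free bounds, even for bounded matrices.

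## 1 INTRODUCTION

Bilinear games are the simplest minimax problems on which gradient descent-ascent rotates instead of converging. When the coupling matrix is sampled, the gradient noise also grows with the distance to equilibrium. We consider
$$
\min_{x\in\mathbb R^d}\max_{y\in\mathbb R^d}\ x^\top\mathbb E[B_\xi]y+x^\top\mathbb E[g^x_\xi]+\mathbb E[g^y_\xi]^\top y, \tag{1}
$$
where $B=\mathbb E B_\xi$ has smallest singular value $\mu=\sqrt{\lambda_{\min}(BB^\top)}>0$. Write $z=(x,y)$ and $F_\xi(z)=(B_\xi y+g^x_\xi,\,-B_\xi^\top x-g^y_\xi)$. One step of same-sample SEG is
$$
z^+=z-\eta F_\xi\big(z-\eta F_\xi(z)\big). \tag{2}
$$

Li et al. [2022, Theorem 3.2] restart (2) from the average of its iterates at scheduled times. After a burn-in that is logarithmic in the initial distance, they obtain mean-square error $O(\sigma_g^2/(\mu^2K))$, with leading constant at least $18$. Their step size and restart times both depend on $\mu$, and they point out that their accelerated rate requires this knowledge. Their burn-in is at least of order $\|B\|/\mu+\sigma_B^2\|B\|/\mu^3$, times the logarithm. They also assume that the coupling matrix and the intercept are independent.

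Restart tests for deterministic problems do not transfer directly. If informative samples are rare, iterates that barely move may be far from equilibrium. Moreover, an exponential bound in mean square requires long delays caused by wrong decisions to be exponentially unlikely, on a time scale that the algorithm does not know.

**Main contributions.** Our upper bounds hold for SEG when $\|B_\xi\|\le L$ almost surely, and for its implicit counterpart when only $\|B\|\le L$. Both cases assume finite noise variances.

- (i) We give a restart rule whose only input is $L$. In the interpolation setting it converges in mean square at rate $e^{-cK/\tau}$, at all times and with no logarithmic loss [Theorem 3.1].
- (ii) In the general setting, a method given only $L$ and $K$ attains this rate together with the statistical error $5\sigma_g^2/(\mu^2K)$, once $K\ge C\tau\log^3(2+\sigma_B^2/(\mu L))$ [Theorem 3.2]. Besides removing the knowledge of $\mu$, this replaces $\sigma_B^2\|B\|/\mu^3$ by $\sigma_B^2/\mu^2$ and removes the independence assumption.
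- (iii) We show that no estimator has a dimension-free forgetting rate faster than $(1+\mu^2/\sigma_B^2)^{-K}$ when $\mu^2+\sigma_B^2<L^2$, even if it sees every sampled matrix [Theorem 3.4]. Together with known lower bounds, this makes the complexity in (ii) optimal up to constants and the additive burn-in, for $L\ge2\mu$ and small target error.

### 1.1 Related Work

**Stochastic bilinear games.** The closest work is Li et al. [2022], from which we take restarted averaging of SEG and the telescoping argument behind Lemma A.2(i). Same-sample SEG was studied by Mishchenko et al. [2020]. Yoon and Loizou [2026] explain the role of samplewise Lipschitz bounds in its analysis. For uniformly bounded noise variance, Du et al. [2022] combine an accelerated linear rate with the optimal statistical error, using a schedule that depends on $\mu$. The deterministic lower bound is due to Ibrahim et al. [2020].

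**Restarting and adaptivity.** Arjevani and Shamir [2016] show that knowledge of the conditioning matters for methods with predetermined coefficients. Grid search removes this requirement at a logarithmic cost [Roulet and d'Aspremont, 2020]. For deterministic problems, adaptive rules avoid that cost [Alamo et al., 2021; Applegate et al., 2023]. The use of distance travelled as a restart signal appears in Hinder and Lubin [2020], and our rule builds on that idea. For stochastic strongly monotone problems, Ji et al. [2026] adapt to an unknown modulus, with polynomial forgetting and logarithmic factors in the statistical term.

**Step decay and variance reduction.** The final stages of our method adapt two known devices: geometrically decaying step sizes [Ge et al., 2019] and recentring at a batch estimate [Johnson and Zhang, 2013; Frostig et al., 2015].

**Organization.** §2 gives the assumptions, §3 the algorithms and theorems, and §4 the remaining questions. The proofs are in §A and §B.

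**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The letters $c,C$ denote positive universal constants that may change between occurrences. Samples are independent and identically distributed.

## 2 SETUP FOR MAIN RESULTS

Let $z^*$ be the Nash equilibrium of (1), and let $R=\|z_0-z^*\|$. Define
$$
J_\xi=\begin{pmatrix}0&B_\xi\\-B_\xi^\top&0\end{pmatrix},\qquad J=\mathbb EJ_\xi,\qquad g_\xi=F_\xi(z^*).
$$
Then $F_\xi(z)=J_\xi(z-z^*)+g_\xi$, the matrix $J_\xi$ is skew-symmetric, and $\mathbb Eg_\xi=0$.

**Assumption 2.1 (Second moments).** We have $\mathbb E\|g_\xi\|^2\le\sigma_g^2$, and $\mathbb E\|(J_\xi-J)w\|^2\le\sigma_B^2\|w\|^2$ for every $w$.

These are the second-moment conditions of Li et al. [2022]. We do not impose their fourth-moment or independence conditions.

**Assumption 2.2 (Type of step).** A number $L$ is known, and one of the following holds.

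- **(E)** $\|B_\xi\|\le L$ almost surely, and a *step* means the SEG step (2).
- **(I)** $\|B\|\le L$, and a *step* means the implicit, or proximal, step $z^+=z-\eta F_\xi(z^+)$.

Case (E) includes every finite-sum game, and the gradient noise may still grow without bound in $z$. Case (I) includes every square nonsingular game allowed by Li et al. [2022], but each step solves a linear system with the sampled matrix.

The time scale of the problem is
$$
\tau=\frac L\mu+\frac{\sigma_B^2}{\mu^2}\ \ge 1 .
$$

## 3 SEG WITH AVERAGING AND SELF-TIMED RESTARTING

An *epoch* from $a$, with step size $\eta$ and length $T$, takes $T$ steps with fresh samples. If its iterates are $z^{(0)}=a,\dots,z^{(T)}$, its *output* and *displacement* are
$$
\frac1T\sum_{t=0}^{T-1}z^{(t)}\qquad\text{and}\qquad \max_{0\le t\le T}\|z^{(t)}-a\|.
$$
After each epoch, we look back to the most recent epoch whose displacement was at least twice as large. The next epoch lasts half the time that has passed since then.

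**Algorithm 1: $\mathrm{Restart}(z_0,N)$**

1. Set $a_0=z_0$, $t_0=0$, $D_0=\infty$ and $T_1=1$.
2. For $k=1,2,\dots$, as long as $t_{k-1}+T_k\le N$:
   - Run an epoch from $a_{k-1}$ with step size $1/(2L)$ and length $T_k$. Call its output $a_k$ and its displacement $D_k$. Set $t_k=t_{k-1}+T_k$.
   - Set
$$
i(k)=\max\{i<k: D_i\ge2D_k\},\qquad T_{k+1}=\Big\lceil \frac{t_k-t_{i(k)}}2\Big\rceil. \tag{3}
$$
3. Return the last $a_k$.

The budget $N$ only decides when to stop, so the method can be run indefinitely.

**Theorem 3.1 (Self-Timed Restarting).** *Under Assumptions 2.1 and 2.2, for every $N\ge1$,*
$$
\mathbb E\|\mathrm{Restart}(z_0,N)-z^*\|^2\le 8e^{-cN/\tau}R^2+\frac{CN\sigma_g^2}{L^2}.
$$
*In particular, in the interpolation setting $\sigma_g=0$, the error is at most $8e^{-cN/\tau}R^2$.*

The proof is in §B.1. It shows that rule (3) spends little time on epochs that are too short, and that the length of a successful epoch can be charged to earlier unsuccessful ones.

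When $\sigma_g>0$, the accumulated noise must be removed. Let $\mathrm{Decay}(a,N)$ run consecutive epochs $j=1,2,\dots$ with
$$
\eta_j=\frac{2^{-j}}L,\qquad T_j=\Big\lfloor\frac{N}{3j^{3/2}}\Big\rfloor, \tag{4}
$$
as long as $T_j\ge1$. The first starts at $a$, each later one starts at the previous output, and the last output is returned. This uses at most $N$ samples, since $\sum_j j^{-3/2}<3$.

**Algorithm 2: input $z_0$, $L$ and $K$**

1. Set $N=\lfloor K/4\rfloor$ and $a'=\mathrm{Restart}(z_0,N)$.
2. Set $a=\mathrm{Decay}(a',N)$.
3. Let $\hat f$ be the average of $F_\xi(a)$ over $N$ fresh samples.
4. Return $\hat z_K=\mathrm{Decay}(a,N)$, run with the operators $\widetilde F_\xi(z)=F_\xi(z)-F_\xi(a)+\hat f$.

Algorithm 2 uses at most $K$ samples. In case (E) it makes at most $2K$ operator evaluations, as many as $K$ steps of SEG.

**Theorem 3.2 (General Setting).** *Let Assumptions 2.1 and 2.2 hold. If*
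$$
K\ge K_0:=C\tau\log^3\Big(2+\frac{\sigma_B^2}{\mu L}\Big),
$$
*then the output of Algorithm 2 satisfies*
$$
\mathbb E\|\hat z_K-z^*\|^2\le e^{-cK/\tau}R^2+\frac{5\sigma_g^2}{\mu^2K}. \tag{5}
$$

The proof is in §B.2. The burn-in $K_0$ does not depend on $R$, $\sigma_g$ or the dimension, and it is $O(\tau)$ when $\sigma_B^2\le\mu L$. For $\varepsilon\le R^2/2$, mean-square error $\varepsilon$ is reached with
$$
O\Big(\tau\log\frac{R^2}{\varepsilon}+\frac{\sigma_g^2}{\mu^2\varepsilon}+K_0\Big) \tag{6}
$$
samples.

Explicit steps can also handle unbounded matrices, such as Gaussian ones, if their norms are available.

**Corollary 3.3 (Unbounded Matrices).** *Let Assumption 2.1 hold, with $g_\xi$ independent of $B_\xi$. Suppose $L\ge\|B\|$ and $\mathbb E(\|B_\xi\|-L)_+\le L/K$. Run Algorithm 2 with SEG steps on the operators $\min\{1,L/\|B_\xi\|\}F_\xi$. Then the conclusion of Theorem 3.2 holds, with other universal constants.*

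We next show that the second term of $\tau$ cannot be improved. This is not a heavy-tail effect, since the sampled matrices below are bounded.

**Theorem 3.4 (Lower Bound in the Interpolation Setting).** *Fix $K\ge1$ and positive $R,\mu,\sigma_B,L$ with $\mu^2+\sigma_B^2<L^2$. Consider the games, in all dimensions, that satisfy Assumption 2.1 with $\sigma_g=0$ and have $\sigma_{\min}(B)\ge\mu$, $\|B_\xi\|\le L$ and $\|z_0-z^*\|=R$. Every randomized estimator $\hat z$ that observes $K$ sampled matrices and intercepts satisfies*
$$
\sup\ \mathbb E\|\hat z-z^*\|^2\ge\big(1+\mu^2/\sigma_B^2\big)^{-K}R^2\ge e^{-K\mu^2/\sigma_B^2}R^2,
$$
*where the supremum is over these games.*

To compare with (6), take case (E) with $L\ge2\mu$, $\sigma_B\le L$ and $\varepsilon\le cR^2$.

- Theorem 3.4, applied with $\sigma_B/2$, gives the lower bound $\Omega((\sigma_B^2/\mu^2)\log(R^2/\varepsilon))$.
- First-order methods that move in the span of the observed gradients need $\Omega((L/\mu)\log(R^2/\varepsilon))$ evaluations on deterministic bilinear games [Ibrahim et al., 2020].
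- The game with $B_\xi=\mu$ and a Gaussian intercept is Gaussian mean estimation, which needs $\Omega(\sigma_g^2/(\mu^2\varepsilon))$ samples.

Thus, apart from $K_0$, even a method of this class that knows every parameter cannot improve on (6) by more than a constant factor.

## 4 CONCLUSIONS

Restart times for stochastic bilinear games can be read from the trajectory, at the cost of a constant factor in the exponent. We have not optimized the constants, and our $c$ is much smaller than the explicit constant that Li et al. [2022] obtain when $\mu$ is known. We leave open whether the logarithmic factor in $K_0$ is necessary. We also do not prove (5) for explicit steps with unbounded matrices whose norms are unavailable.

## A AUXILIARY RESULTS

The algorithms commute with translations, so we take $z^*=0$ in the proofs of the upper bounds. For $0<\eta\le1/(2L)$, put
$$
\nu=3\eta^2\sigma_g^2,\qquad \Gamma=\frac3{\eta\mu}+\frac{\sigma_B^2}{\mu^2}.
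$$
A step has the form $z^+=Q_\xi z+\zeta_\xi$. Here $Q_\xi=I-\eta J_\xi+\eta^2J_\xi^2$ in case (E), and $Q_\xi=(I+\eta J_\xi)^{-1}$ in case (I). Let $Q=\mathbb EQ_\xi$.

**Lemma A.1 (One step).** *We have $\|(I-Q)^{-1}\|\le\Gamma$ and, almost surely,*
$$
\|z^+\|^2+\tfrac13\|z^+-z\|^2\le\|z\|^2-2\eta\langle z,g_\xi\rangle+3\eta^2\|g_\xi\|^2. \tag{7}
$$
*The same inequality holds for $z\mapsto Q_\xi z$ with $g_\xi$ replaced by $0$. In particular, $\|Q_\xi\|\le1$.*

*Proof.* We first prove (7). In case (E), let $f=J_\xi z+g_\xi$, so that $z^+-z=-\eta f+\eta^2J_\xi f$. Skew-symmetry gives $\|z^+-z\|^2\le\frac54\eta^2\|f\|^2$ and
$$
\langle z,z^+-z\rangle=-\eta\langle z,g_\xi\rangle-\eta^2\|f\|^2+\eta^2\langle g_\xi,f\rangle .
$$
The left side of (7) is therefore at most
$$
\|z\|^2-2\eta\langle z,g_\xi\rangle+\eta^2\big(2\langle g_\xi,f\rangle-\tfrac13\|f\|^2\big),
$$
and the last bracket is at most $3\|g_\xi\|^2$. In case (I), skew-symmetry gives
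$$
\|z^+\|^2+\|z^+-z\|^2=\|z\|^2-2\eta\langle z,g_\xi\rangle-2\eta\langle z^+-z,g_\xi\rangle .
$$
The last term is at most $\frac23\|z^+-z\|^2+\frac32\eta^2\|g_\xi\|^2$, which proves (7).

For the inverse, fix a unit vector $w$ and let $s=\|(I-Q)w\|$. We claim that
$$
\eta\mu\le\tfrac32s+\eta\sigma_B\sqrt s. \tag{8}
$$

In case (E), $I-Q=\eta(J+\eta J^\top J)+\eta^2\Sigma$, where $\Sigma=\mathbb E(J_\xi-J)^\top(J_\xi-J)\preceq\sigma_B^2I$. We have $\eta^2w^\top\Sigma w\le w^\top(I-Q)w\le s$, and hence $\|\eta^2\Sigma w\|\le\eta\sigma_B\sqrt s$. Also $\|(J+\eta J^\top J)w\|\ge\|Jw\|\ge\mu$. This gives (8).

In case (I), the vector $\delta=w-Q_\xi w$ satisfies $\delta=\eta J_\xi(w-\delta)$. Thus $\langle\delta,w-\delta\rangle=0$ and $\mathbb E\|\delta\|^2=\langle w,\mathbb E\delta\rangle\le s$. Moreover,
$$
\eta Jw=(I+\eta J)\mathbb E\delta+\eta\,\mathbb E[(J_\xi-J)\delta].
$$
Testing the last expectation against unit vectors and using Cauchy–Schwarz bounds its norm by $\sigma_B\sqrt s$. This again gives (8).

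Finally, $\sigma_B\sqrt s\le\mu/2+\sigma_B^2s/(2\mu)$ turns (8) into $s\ge1/\Gamma$. ∎

Consider an epoch of length $T$ from a fixed point $a$, and write its iterates as $z_t=u_t+v_t$. Here $u_t=Q_{\xi_t}\cdots Q_{\xi_1}a$, and $v_t$ is the trajectory started at $0$ with the same samples. A bar denotes the average over $0\le t<T$.

**Lemma A.2 (One epoch).**

1. *$\|\bar u\|_{L^2}\le\min\{1,3\Gamma/T\}\|a\|$.*
2. *$\mathbb E\|\bar z\|^2\le\|a\|^2+\nu T$ and $\mathbb E\|\bar v\|^2\le\nu T$. For $s>0$, $\mathbb P(\max_{t\le T}\|v_t\|>s)\le\nu T/s^2$.*
3. *The displacement $D$ satisfies $\mathbb ED\ge\frac T{T+\Gamma}\big(\|a\|-5\sqrt{\Gamma\nu}\big)$.*

*Proof.* (i) The bound $\|a\|$ follows from $\|Q_\xi\|\le1$. The vectors $\epsilon_t=(Q_{\xi_t}-Q)u_{t-1}$ are martingale differences, and
$$
T(I-Q)\bar u=a-u_T+\sum_{t=1}^T\epsilon_t .
$$
Let $X=\|u_T\|_{L^2}$. By Lemma A.1,
$$
\sum_t\mathbb E\|\epsilon_t\|^2\le\sum_t\mathbb E\|u_t-u_{t-1}\|^2\le3(\|a\|^2-X^2).
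$$
Hence $\|T(I-Q)\bar u\|_{L^2}\le\|a\|+X+\sqrt{3(\|a\|^2-X^2)}\le3\|a\|$.

(ii) By (7), $\|z_t\|^2+\nu(T-t)$ is a nonnegative supermartingale, and the same holds for $v_t$. Apply Jensen's inequality and the maximal inequality.

(iii) Let $p=(I-Q)^{-1}\mathbb E\zeta_\xi$, so that $\mathbb Ev_t=(I-Q^t)p$. Averaging this over $t<T'=\lceil4\Gamma\rceil\le5\Gamma$ gives the vector
$$
p-\frac1{T'}(I-Q)^{-1}(I-Q^{T'})p .
$$
Its norm is at least $\|p\|/2$, and by (ii) at most $\sqrt{\nu T'}$. Thus $\|p\|\le5\sqrt{\Gamma\nu}$.

Next, $a-\mathbb Ez_T=(I-Q)\sum_{t<T}(\mathbb Ez_t-p)$, and $\|\mathbb Ez_t-a\|\le\mathbb ED$ for all $t\le T$. Therefore $T(\|a\|-\|p\|-\mathbb ED)\le\Gamma\,\mathbb ED$. ∎

## B PROOFS OF MAIN RESULTS

### B.1 Proof of Theorem 3.1

Here $\eta=1/(2L)$, so $\Gamma\le6\tau$. Set
$$
b=\lceil1440\tau\rceil,\qquad H=200b,\qquad\lambda=\frac1{1920H}.
$$
Let $\mathcal G_k$ be generated by the samples of the first $k$ epochs. The length $T_{k+1}$ is $\mathcal G_k$-measurable, so the last index $\bar k$ is a stopping time. Since $T_{\bar k+1}\le t_{\bar k}$, we have $N/2<t_{\bar k}\le N$.

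Epoch $k$ applies an affine map $a\mapsto P_ka+\bar v_k$ with $\|P_k\|\le1$. Split $a_k=h_k+n_k$, where
$$
h_0=z_0,\quad h_k=P_kh_{k-1},\qquad n_0=0,\quad n_k=P_kn_{k-1}+\bar v_k .
$$
The sequence $r_k=\|h_k\|$ is nonincreasing. Lemma A.2(ii) and optional stopping give
$$
\mathbb E\|n_\rho\|^2\le\nu N\quad\text{for every stopping time }\rho\le\bar k. \tag{9}
$$

Let $m_k$ be the maximum of $\|v_t\|$ in epoch $k$. Call epoch $k$ *short* if $T_k\le H$ and *long* otherwise. Call it *successful* if $r_k\le r_{k-1}/10$. Call an index $k\le\bar k$ *noisy* if
$$
\|n_k\|>r_k/4,\qquad\text{or}\qquad r_k^2\le16\nu H,\qquad\text{or}\qquad k\ge1\text{ and }m_k>r_{k-1}/4 .
$$
Let $\kappa$ be the first noisy index, with $\kappa=\infty$ if there is none, and let $\omega=\min\{\kappa,\bar k\}$. Since $D_k\le2\|a_{k-1}\|+m_k$,
$$
D_k\le\tfrac52r_{k-1}+m_k\quad(1\le k\le\omega),\qquad D_k\le3r_{k-1}\quad(1\le k\le\omega,\ k<\kappa). \tag{10}
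$$

**Step 1: short epochs move and long epochs contract.** Work on $\{k\le\omega\}\in\mathcal G_{k-1}$, and write $r=r_{k-1}>0$.

Suppose epoch $k$ is short. We have $\|a_{k-1}\|\ge3r/4$ and $5\sqrt{\Gamma\nu}\le\sqrt{H\nu}\le r/4$. Lemma A.2(iii) therefore gives $\mathbb E[D_k\mid\mathcal G_{k-1}]\ge rT_k/(4H)$. By (10) and Lemma A.2(ii),
$$
\mathbb E[(D_k-3r)_+\mid\mathcal G_{k-1}]\le\int_{r/2}^\infty\frac{\nu T_k}{s^2}\,ds=\frac{2\nu T_k}r\le\frac{rT_k}{8H}.
$$
Consequently,
$$
\mathbb E[\min\{D_k,3r_{k-1}\}\mid\mathcal G_{k-1}]\ge\frac{r_{k-1}T_k}{8H}. \tag{11}
$$

Suppose epoch $k$ is long. Split the $T_k$ iterates whose average is $h_k$ into $\lfloor T_k/b\rfloor$ consecutive blocks, with lengths in $[b,2b)$. Let $X_i\in[0,1]$ be the norm of the $i$th block average, divided by $r$. By Lemma A.2(i), its mean given the past at the start of the block is at most $18\tau/b\le1/80$. The conditional mean of $e^{X_i}\le1+2X_i$ is then at most $e^{1/40}$.

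An unsuccessful epoch has $\sum_iX_i>T_k/(20b)$. By Markov's inequality, this has conditional probability at most $e^{-T_k/(40b)}$. Since $\lambda\le1/(80b)$ and $T_k>200b$,
$$
\mathbb E\Big[\frac{r_k^2}{r_{k-1}^2}\,e^{\lambda T_k\mathbf 1\{k\text{ unsuccessful}\}}\ \Big|\ \mathcal G_{k-1}\Big]\le\frac1{100}+e^{-5/2}\le\frac14. \tag{12}
$$

**Step 2: runs of short epochs end quickly.** Let $k_0$ be a stopping time. Condition on $\mathcal G_{k_0}$, assume $k_0<\omega$, and now put $r=r_{k_0}$. Let $k_1$ be the first $k\ge k_0$ such that
$$
k=\omega,\qquad\text{or}\qquad r_k\le r/2,\qquad\text{or}\qquad T_{k+1}>H .
$$
We claim that $Y=t_{k_1}-t_{k_0}$ satisfies
$$
\mathbb E[e^{\lambda Y}\mid\mathcal G_{k_0}]\le2. \tag{13}
$$

Fix $p\ge k_0$ and work on $\{p<k_1\}$. For $p<j\le k_1$, define
$$
\Delta_j=\frac{80H}{r}\min\{D_j,3r\}\in[0,240H].
$$
These epochs are short and have $r/2<r_{j-1}\le r$. So (11) gives $\mathbb E[\Delta_j\mid\mathcal G_{j-1}]\ge5T_j$. Put
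$$
\Psi_p=480H,\qquad\Psi_j=\max\{\Psi_{j-1}-T_j,\ \Delta_j\}.
$$
Call $j>p$ a *record* if $\Psi_j=\Delta_j$. The index $p$ is not a record.

At a record $j$, we have $t_j+\Delta_j\ge t_p+480H$, and $t_j+\Delta_j\ge t_i+\Delta_i$ for all $p<i<j$. It follows that $t_j-t_{i(j)}\ge\Delta_j$:

- If $i(j)\le p$, then $t_j-t_{i(j)}\ge480H-\Delta_j\ge\Delta_j$.
- If $i=i(j)>p$, then $2D_j\le D_i\le3r$ by (10). Hence $\Delta_i\ge2\Delta_j$ and $t_j-t_i\ge\Delta_i-\Delta_j\ge\Delta_j$.

Rule (3) therefore gives
$$
T_{j+1}\ge\Psi_j/2\quad\text{whenever $j$ is a record}. \tag{14}
$$

Define the potential $\Theta_j=\Psi_j$ at records and $\Theta_j=-\Psi_j$ otherwise. Then $|\Theta_j|\le480H$. We distinguish two cases, both determined by $\mathcal G_{j-1}$.

- *Case $T_j<\Psi_{j-1}/2$.* By (14), $j-1$ is not a record, so $\Theta_{j-1}=-\Psi_{j-1}$. Either $\Theta_j=-\Psi_{j-1}+T_j$ or $\Theta_j\ge0$. In both situations, $\Theta_j-\Theta_{j-1}\ge T_j$.
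- *Case $T_j\ge\Psi_{j-1}/2$.* Here $\Theta_{j-1}\le2T_j$. If $j$ is a record, then $\Theta_j=\Delta_j$. Otherwise $\Delta_j\le\Psi_j\le T_j$, so $\Theta_j\ge\Delta_j-2T_j$. In both situations, $\Theta_j-\Theta_{j-1}\ge\Delta_j-4T_j$.

Thus $\mathbb E[\Theta_j-\Theta_{j-1}\mid\mathcal G_{j-1}]\ge T_j$ in both cases. Let $Y_j=T_j\mathbf 1\{k_0<j\le k_1\}$, which is $\mathcal G_{j-1}$-measurable. Summing the increments gives
$$
\mathbb E\Big[\sum_{j>p}Y_j\ \Big|\ \mathcal G_p\Big]\le960H\qquad\text{for every }p\ge k_0 .
$$

We finish with the classical argument of Khas'minskii. For each integer $q\ge1$,
$$
Y^q\le q!\sum_{j_1\le\dots\le j_q}Y_{j_1}\cdots Y_{j_q}.
$$
Condition on $\mathcal G_{j_{q-1}-1}$, sum over $j_q$, and repeat. This yields $\mathbb E[Y^q\mid\mathcal G_{k_0}]\le q!\,(960H)^q$. Summing the exponential series proves (13).

**Step 3: a product over rounds.** Partition the epochs $1,\dots,\omega$ into consecutive *rounds*. A round starting at index $k_0<\omega$ runs to the index $k_1$ of Step 2. If $k_1=\omega$ or $r_{k_1}\le r_{k_0}/2$, it ends there. Otherwise it also includes the long epoch $k_1+1$. Every round is nonempty, and only its last epoch can be successful.

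For a round that ends at index $k_2$, and whose unsuccessful epochs have total length $U'$, define
$$
Z=2\,\frac{r_{k_2}^2}{r_{k_0}^2}\,e^{\lambda U'}\,4^{-\mathbf 1\{k_1=\omega\}} .
$$
If the round ends at $k_1$, then $Z\le e^{\lambda Y}/2$. Otherwise (12) gives $\mathbb E[Z\mid\mathcal G_{k_1}]\le e^{\lambda Y}/2$. By (13), $\mathbb E[Z\mid\mathcal G_{k_0}]\le1$.

There are at most $N$ rounds, so the product of their factors $Z$ has mean at most $1$. Only the last round can have $k_1=\omega$. Let $S$ be the number of successful epochs up to $\omega$, and let $U$ be the total length of the unsuccessful ones. There are at least $S$ rounds, so
$$
\mathbb E\big[r_\omega^2\,2^Se^{\lambda U}\big]\le4R^2. \tag{15}
$$

**Step 4: successful epochs are not too long.** Work on $\{\kappa=\infty\}$, where $\omega=\bar k$. If $k$ is successful and $k<j\le\bar k$, then (10) gives
$$
D_k\ge\|a_k-a_{k-1}\|\ge\tfrac34r_{k-1}-\tfrac54r_k\ge6r_k\ge2D_j .
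$$
Hence $i(j)\ge k$: the rule never looks back past a successful epoch.

For a successful $k\ge2$, rule (3) gives
$$
T_k\le1+\frac12\sum_{j=i(k-1)+1}^{k-1}T_j,
$$
and no index $j\le k-2$ in this sum is successful. So a successful $j$ can occur only in the sum for $k=j+1$. An unsuccessful $j$ can occur only in the sums for $k'$ and $k'+1$, where $k'$ is the first success after $j$.

Let $V$ be the total length of the successful epochs. Using also $T_1=1$, we get $V\le S+V/2+U$. Therefore
$$
N/2<U+V\le3U+2S .
$$
It follows that $2^Se^{\lambda U}\ge e^{\lambda(S+U)}\ge e^{\lambda N/6}$. By (15),
$$
\mathbb E[r_{\bar k}^2\mathbf 1\{\kappa=\infty\}]\le4e^{-\lambda N/6}R^2. \tag{16}
$$

**Step 5: noisy indices.** Use the monotonicity of $r_k$ and the three ways in which an index can be noisy. By (9) and Lemma A.2(ii),
$$
\begin{aligned}
\mathbb E[r_{\bar k}^2\mathbf 1\{\kappa<\infty\}]
&\le16\,\mathbb E\|n_\omega\|^2+16\nu H+\mathbb E\sum_{k=1}^{\bar k}r_{k-1}^2\mathbf 1\{m_k>r_{k-1}/4\}\\
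&\le32\nu N+16\nu H .
\end{aligned}
$$
For $N\ge H$, this and (16) give $\mathbb Er_{\bar k}^2\le4e^{-\lambda N/6}R^2+48\nu N$. For $N<H$, the same bound follows from $r_{\bar k}\le R$. Using (9) once more,
$$
\mathbb E\|a_{\bar k}\|^2\le8e^{-\lambda N/6}R^2+98\nu N .
$$
Since $\lambda\ge c/\tau$ and $\nu=3\sigma_g^2/(4L^2)$, the theorem follows. ∎

### B.2 Proof of Theorem 3.2

Put $\ell=\log_2(2+\mu N/L)$.

**Lemma B.1 (Step decay).** *If $N\ge C\tau\ell^{3/2}$ for a sufficiently large $C$, then for every fixed $a$,*
$$
\|\mathrm{Decay}(a,N)-z^*\|_{L^2}\le\frac{CL}{\mu N}\|a-z^*\|+\frac{C\ell^{3/4}\sigma_g}{\mu\sqrt N}.
$$

*Proof.* Let $E_j$ be the $L^2$ error after epoch $j$ of (4). Lemma A.2 and Minkowski's inequality give $E_j\le\rho_jE_{j-1}+s_j$, where
$$
\rho_j=\min\Big\{1,\ \frac9{\eta_j\mu T_j}+\frac{3\tau}{T_j}\Big\},\qquad s_j=\eta_j\sigma_g\sqrt N\,j^{-3/4}.
$$
Note that $2\le s_j/s_{j+1}\le4$ when $\sigma_g>0$.

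The sequence $\eta_j\mu T_j$ is nonincreasing, and its first term is at least $144$. Let $q$ be the last index at which it is at least $144$. Then $2^q\le\mu N/(144L)$, so $q+1\le\ell$. The hypothesis gives
$$
T_j\ge\frac N{6j^{3/2}}\ge48\tau\qquad(j\le q+1).
$$
Thus $\rho_j\le1/8$ for $j\le q$. The final error is at most
$$
8^{-q}E_0+\sum_{j\le q}8^{j-q}s_j+\sum_{j>q}s_j\le8^{-q}E_0+12s_{q+1}.
$$
By the choice of $q$, we have $\eta_{q+1}\le864(q+1)^{3/2}/(\mu N)$. Hence $s_{q+1}\le C\ell^{3/4}\sigma_g/(\mu\sqrt N)$. Since $(q+1)^{3/2}\le4^{q+1}$, the same inequality gives $8^{-(q+1)}\le864L/(\mu N)$. ∎

We now prove the theorem. Since $\mu N/L=(1+\sigma_B^2/(\mu L))N/\tau$,
$$
\ell\le C\log\Big(2+\frac{\sigma_B^2}{\mu L}\Big)+C\log\Big(2+\frac N\tau\Big).
$$
By enlarging the constant in $K_0$, we can therefore make $\tau\ell^3/N$ smaller than any prescribed universal constant, for all $K\ge K_0$. In particular, Lemma B.1 applies.

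Write $\beta=\sigma_g/(\mu\sqrt N)$. Theorem 3.1 and Lemma B.1, applied conditionally on $a'$, give
$$
\|a\|_{L^2}\le Ce^{-cN/\tau}R+C\ell^{3/4}\beta. \tag{17}
$$

Let $\tilde z=a-J^{-1}\hat f=-J^{-1}(\hat f-Ja)$. Given $a$, the vector $\hat f-Ja$ is an average of $N$ independent copies of the centered vector $(J_\xi-J)a+g_\xi$. Hence
$$
\|\tilde z\|_{L^2}\le\beta+\sqrt{\tau/N}\,\|a\|_{L^2}. \tag{18}
$$

Given $a$ and $\hat f$, the operators in the last stage are
$$
\widetilde F_\xi(z)=J_\xi(z-\tilde z)+(J_\xi-J)(\tilde z-a).
$$
They define a game with the same coupling matrices and with equilibrium $\tilde z$. It satisfies Assumption 2.1 with $\sigma_B\|a-\tilde z\|$ in place of $\sigma_g$. Lemma B.1 therefore yields
$$
\|\hat z_K-\tilde z\|_{L^2}\le C\ell^{3/4}\sqrt{\tau/N}\,\|a-\tilde z\|_{L^2}. \tag{19}
$$

Combining (17)–(19), with the constant in $K_0$ large enough,
$$
\|\hat z_K\|_{L^2}\le Ce^{-cN/\tau}R+\big(1+C\sqrt{\tau\ell^3/N}\big)\beta\le Ce^{-cK/\tau}R+\frac{2.1\,\sigma_g}{\mu\sqrt K}.
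$$
Square this using $(s+t)^2\le11s^2+1.1t^2$. Since $K/\tau$ exceeds a large constant, halving $c$ absorbs the prefactor of the exponential. This proves (5). ∎

### B.3 Proof of Corollary 3.3

Let $w_\xi=\min\{1,L/\|B_\xi\|\}$. The matrices $w_\xi B_\xi$ have norm at most $L$. Independence gives $\mathbb E[w_\xi g_\xi]=0$, so $z^*$ is still an equilibrium, and $\mathbb E\|w_\xi g_\xi\|^2\le\sigma_g^2$.

For $K\ge2\tau$,
$$
\|\mathbb E[w_\xi B_\xi]-B\|\le\mathbb E(\|B_\xi\|-L)_+\le L/K\le\mu/2 .
$$
The new smallest singular value thus lies in $[\mu/2,3\mu/2]$.

Also $\mathbb E(1-w_\xi)^2\le\mathbb E(\|B_\xi\|-L)_+/L\le1/K$. Since $w_\xi J_\xi-J=w_\xi(J_\xi-J)-(1-w_\xi)J$, the new matrix variance is at most $2\sigma_B^2+\mu L$. Therefore $\tau$ and $K_0$ grow by at most universal factors, and Theorem 3.2 applies in case (E). ∎

### B.4 Proof of Theorem 3.4

We construct matrices with a well-conditioned mean, any $K$ of which share a null vector correlated with the solution.

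**The matrices.** Fix $\alpha>\mu$ and $0<\beta<\sigma_B$ with $\alpha^2+\beta^2\le L^2$, and let $M$ be a large integer. Take the Euclidean space with orthonormal basis $e_S$, indexed by the sets $S\subseteq\{1,\dots,M\}$ with $|S|\le K$. Define
$$
\Pi_ie_S=\mathbf 1\{i\notin S\}\,e_S,\qquad A_ie_S=\mathbf 1\{i\in S\}\,e_{S\setminus\{i\}},\qquad G_i=\alpha\Pi_i+\beta A_i .
$$
Both $\Pi_i$ and $A_i$ have norm at most $1$, and $A_i\Pi_i=0$. Thus $G_iG_i^\top=\alpha^2\Pi_i+\beta^2A_iA_i^\top$ and $\|G_i\|\le L$.

Let $i$ be uniform on $\{1,\dots,M\}$. Then $0\preceq\mathbb E(I-\Pi_i)\preceq(K/M)I$. The zero-one matrix $\sum_iA_i$ has column sums at most $K$ and row sums at most $M$, so $\|\mathbb EA_i\|\le\sqrt{K/M}$. Hence $\|\mathbb EG_i-\alpha I\|\to0$ as $M\to\infty$. For every unit vector $w$,
$$
\|(G_i-\alpha I)w\|_{L^2}\le\alpha\sqrt{K/M}+\beta,
$$
and the same holds for $G_i^\top$. Centering at the mean can only reduce these norms. So, for large $M$, we have $\sigma_{\min}(\mathbb EG_i)\ge\mu$, and the variances of $G_i$ and $G_i^\top$ are at most $\sigma_B^2$ in every direction.

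**The games.** For an orthogonal matrix $O$, let $B_i=OG_i^\top$ and $x^*=R\,Oe_\emptyset$. Take the sampled objective $(x-x^*)^\top B_iy$ and the starting point $z_0=0$. This game has equilibrium $(x^*,0)$ and $\sigma_g=0$, and it belongs to the stated class. A sample reveals the pair
$$
(B_i,\ B_i^\top x^*)=(OG_i^\top,\ R\,G_ie_\emptyset).
$$

**Indistinguishability.** Draw $O$ from Haar measure. Condition on the sampled indices and on the estimator's internal randomness. Let $\mathcal I$ be the set of sampled indices, so that $|\mathcal I|\le K$, and put
$$
v=\sum_{S\subseteq\mathcal I}(-\alpha/\beta)^{|S|}e_S .
$$
For $i\in\mathcal I$ and $S\subseteq\mathcal I\setminus\{i\}$, the contributions of $S$ and $S\cup\{i\}$ to $G_iv$ cancel. Thus $G_iv=0$. Also $\langle v,e_\emptyset\rangle=1$ and $\|v\|^2=(1+\alpha^2/\beta^2)^{|\mathcal I|}$.

The reflection $W=I-2vv^\top/\|v\|^2$ satisfies $WG_i^\top=G_i^\top$ for all $i\in\mathcal I$. Hence $O$ and $OW$ have the same law and produce the same observations. Their equilibria are at distance $2R/\|v\|$, so the mean of the two squared errors is at least $R^2/\|v\|^2$.

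The risk averaged over $O$, and therefore the worst-case risk, is at least $(1+\alpha^2/\beta^2)^{-K}R^2$. Letting $\alpha\downarrow\mu$ and $\beta\uparrow\sigma_B$ completes the proof. ∎
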